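# RANDOMIZED LOWER BOUNDS ON THE NUMBER OF NEWTON STEPS FOR MONOTONE INCLUSIONS AND SEMIDEFINITE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton proximal extragradient methods and interior-point methods solve a monotone inclusion $0\in F(z)+H(z)$ through subproblems in which $F$ is replaced by an affine monotone map. We bound the number of such subproblems from below when $F$ is completely known and $H$ is an affine monotone map that can be accessed only through evaluations and exact subproblem solves. The method may be randomized and may choose its affine models freely, but it has no access to the adjoint of $H$. For monotone semidefinite linear complementarity problems of order $2n$, halving the gap from a perfectly centered point requires $\Omega(\sqrt n/\ln^2 n)$ calls. Thus the square-root bound of interior-point methods is optimal in this model up to logarithmic factors. For an explicit $F$ with $L$-Lipschitz derivative, in sufficiently high dimension, reaching residual $\rho$ from distance $R$ requires $\Omega((LR^2/\rho)^{2/5})$ calls, which is optimal up to one logarithmic factor.

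**Key words.** complexity, lower bound, monotone operator, Newton method, interior-point method, semidefinite complementarity, randomized algorithm

**AMS subject classifications.** 90C60, 90C33, 90C51, 47H05, 68Q17

## 1. Introduction

Many variational inequality and complementarity problems have the form
$$0\in T(z):=F(z)+H(z),$$
where $F$ and $H$ are maximal monotone. A Newton-type method replaces $F$, or a regularization of it, by an affine map. It then solves
$$b\in Mz+H(z), \tag{1}$$
where $M$ is linear and monotone. These subproblems usually dominate the cost.

Monteiro and Svaiter [9] treated a solver for the linearized proximal subproblem as a *Newton black-box* and counted calls to it. Suppose that $F'$ is $L$-Lipschitz and that a solution lies within distance $R$ of the starting point. Their Newton proximal extragradient method attains an ergodic residual $\rho$ with $O((LR^2/\rho)^{2/3})$ calls, up to a line search factor. The exponent was recently reduced to $2/5$ [7, 17, 18]. In particular, the method of Jiang and Yoon [7] solves $O((LR^2/\rho)^{2/5}\ln(LR^2/\rho))$ subproblems of the form (1).

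The matching lower bounds in [7, 17] count evaluations of $F$ and $F'$, and they work by concealing $F$. In applications, the nonlinearity is often an explicit formula and the data enter through a large linear operator. Those bounds leave open whether a method that knows $F$ could choose better affine models and solve far fewer subproblems.

An important example is the monotone semidefinite linear complementarity problem
$$X\succeq0,\qquad S=H(X)\succeq0,\qquad \langle X,S\rangle=0. \tag{2}$$
Here $H$ is affine and $F$ is the normal cone operator of the positive semidefinite cone. For matrices of order $n$, short-step interior-point methods halve the gap of a centered point with $O(\sqrt n)$ subproblems [8].

We show that both upper bounds are optimal, up to logarithmic factors, among all randomized methods that know $F$ and access $H$ only by evaluating it and by solving (1) exactly.

- Halving the gap in (2), for matrices of order $2n$, requires $\Omega(\sqrt n/\ln^2n)$ calls (Theorem 3.1).
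- For an explicit smooth $F$ and an affine $H$, in dimension polynomial in $LR^2/\rho$, reaching residual $\rho$ requires $\Omega((LR^2/\rho)^{2/5})$ calls (Theorem 3.2). This holds even for the weaker ergodic criterion of [9].

No restriction is placed on the structure or conditioning of $M$, on the location of the iterates, or on the computation between calls.

Lower bounds for interior-point methods have been studied mainly in linear programming. Todd and Ye [14] obtained $\Omega(n^{1/3})$ for a class of long-step methods, and Mut and Terlaky [10] obtained $n^{1/2-\epsilon}$ for a predictor-corrector method; see also [2, 6]. These results concern prescribed kinds of steps or paths. Lower bounds for arbitrary randomized methods are known when the oracle returns matrix-vector products [4, 5, 13]. They do not apply directly here, since a single call to (1) solves any monotone linear system in $H$.

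Our instances use a chain of hidden random directions, as in [11, 16], arranged as a damped shift, as in [12]. The directions are concealed by Gaussian noise, and we control them by truncated likelihood comparisons in the spirit of [13]. Two further ideas are needed. First, consecutive directions are connected by the matrix absolute value, which no linear model can imitate on an unknown rank-two matrix. Second, on these instances an exact solve can be simulated, with negligible error in total variation, by $O(\ln n)$ matrix-vector products.

Section 2 describes the model and a random contraction, and states a theorem about what a method can learn about it. Section 3 derives the two lower bounds. Section 4 proves the theorem of section 2, and section 5 discusses the scope of the results.

**Notation.** All spaces are finite dimensional and Euclidean. Symmetric matrices, regarded as points, carry the Frobenius norm, and linear maps carry the operator norm. A *contraction* is a linear map of norm at most one. For points $p,q$, the map $x\mapsto\langle p,x\rangle q$ is written $qp^T$. The $\varepsilon$-enlargement $T^\varepsilon(z)$ consists of all $v$ such that $\langle v-\tilde v,z-\tilde z\rangle\ge-\varepsilon$ whenever $\tilde v\in T(\tilde z)$. The constants $c,c_0,c_1,\dots$ and those implicit in $O(\cdot)$ are positive and absolute.

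## 2. The Newton black-box and a random contraction

This section has two subsections. The first defines the methods under consideration. The second constructs the random operator from which both families of instances are built.

### 2.1. Black-box methods

In all our instances $H$ is affine and strongly monotone, so the following oracle is well defined.

**Newton black-box.** Given a monotone linear map $M$ and a vector $b$, it returns the solution $z$ of $Mz+H(z)=b$. Alternatively, given $z$, it returns $H(z)$.

DEFINITION 2.1. *A black-box method with $N$ calls is a procedure that makes at most $N$ calls and then returns an output. Each call and the output are measurable functions of the earlier answers and of an independent random seed.*

The method may depend on $F$ and on the distribution from which $H$ is drawn. Since the answers are exact, our lower bounds also apply when approximate answers are permitted, as in [9].

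We will work with Cayley transforms. Let $U$ be linear with $\|U\|<1$. A *solve with $U$* takes a contraction $C$ and a vector $b$, and returns the unique pair $(u,w)$ such that
$$u=Cw+b,\qquad w=Uu. \tag{3}$$

### 2.2. The random contraction

Fix integers $n,m\ge2$ and a scalar $\sigma$, and define $\eta$ and $\tau$, so that
$$0<\sigma\le\sigma_0,\qquad m\le\frac{\sigma^5\sqrt n}{\ln n},\qquad \eta=\frac1m,\qquad \tau=n^{-c_0}. \tag{4}$$
Here $c_0$ is a sufficiently large absolute constant and $\sigma_0$ a sufficiently small one. Note that (4) forces $n\ge\sigma^{-10}$. We use the smallness of $\sigma$ and $1/n$ without further comment.

Let $\mathbb E$ be the space of symmetric matrices of order $2n$, of dimension $D=n(2n+1)\le3n^2$. Let $\mathbf I\in\mathbb E$ be the identity matrix and let $\iota=\mathbf I/\sqrt{2n}$. Put $\mathbb E'=\mathbb E\times\mathbb R$, and define the isometric embedding
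$$J:\mathbb E\to\mathbb E',\qquad Ju=(u-\langle\iota,u\rangle\iota,\ \langle\iota,u\rangle).$$
For unit vectors $g,h\in\mathbb R^n$, consider the following matrix and its absolute value:
$$q(g,h)=\frac1{\sqrt2}\begin{pmatrix}0&gh^T\\ hg^T&0\end{pmatrix},\qquad |q(g,h)|=\frac1{\sqrt2}\begin{pmatrix}gg^T&0\\0&hh^T\end{pmatrix}.$$
Since $|q|\pm q\succeq0$, we have
$$\langle|q|,X+S\rangle\ge|\langle q,X-S\rangle|\qquad\forall X,S\succeq0. \tag{5}$$

Let $(g_1,\dots,g_m)$ and $(h_1,\dots,h_m)$ be independent, uniformly distributed orthonormal families in $\mathbb R^n$. Set
$$\theta_l=(g_l,h_l),\qquad q_l=q(g_l,h_l),\qquad p_1=(0,1),\qquad p_{l+1}=(|q_l|,0)\quad(l<m).$$
The families $(q_l)$, $(|q_l|)$, and $(p_l)$ are each orthonormal. Also, for $A\in\mathbb E$ and $\lambda\in\mathbb R$,
$$\langle p_{l+1},J(A-\lambda\mathbf I)\rangle=\langle|q_l|,A\rangle-\langle\iota,A\rangle/\sqrt n. \tag{6}$$
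For $0\le t\le m$, define
$$K_t=(1-\eta)\sum_{l\le t}q_lp_l^T,\qquad \Sigma_t=I-(1-\eta)\sum_{l\le t}q_lq_l^T,\qquad \Lambda_t=I-(1-\eta)\sum_{l\le t}p_lp_l^T,$$
and write $\|x\|_t^2=\langle x,\Lambda_tx\rangle$. Thus $\|x\|_t^2\ge\eta\|x\|^2$.

Let $G:\mathbb E'\to\mathbb E$ have independent $\mathcal N(0,1/D)$ entries and let $\Gamma:\mathbb E\to\mathbb E$ have independent $\mathcal N(0,1)$ entries, in orthonormal bases. They are independent of each other and of $\theta=(\theta_l)$. Our operators are
$$W=K_m+\sigma\Sigma_m^{1/2}G\Lambda_m^{1/2},\qquad U_0=WJ,\qquad U=U_0+\tau\Gamma. \tag{7}$$
Standard Gaussian estimates [15] show that the event
$$\mathcal E=\{\|G\|\le3,\ \|U-U_0\|\le n^{-2}\}$$
has probability at least $1-n^{-10}$.

The first lemma shows that a signal entering along $\iota$ survives along the whole chain.

LEMMA 2.2. *Assume that $\|G\|\le3$.*

(a) *We have $\|U_0\|\le1-3\eta/8$. In particular, $\|U\|\le1-\eta/4$ on $\mathcal E$.*

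(b) *Let $u,w\in\mathbb E$ and $\gamma\ge0$ satisfy $\langle p_{l+1},Ju\rangle\ge|\langle q_l,w\rangle|-\gamma$ for all $l<m$. Then, with $e=w-U_0u$, every $l\le m$ satisfies*
$$|\langle q_l,w\rangle|\ge\tfrac14|\langle\iota,u\rangle|-m\gamma-\sqrt m\|e\|-4\sigma\big(\|u\|^2-\|w\|^2+2\|w\|\|e\|\big)^{1/2}.$$

*Proof.* The block row $[\sqrt{1-\eta}\,q_1,\dots,\sqrt{1-\eta}\,q_t,\Sigma_t^{1/2}]$ times its adjoint is the identity. Hence
$$\|K_tx+\Sigma_t^{1/2}y\|^2\le\|x\|^2-\|x\|_t^2+\|y\|^2\qquad\forall x\in\mathbb E',\ y\in\mathbb E. \tag{8}$$
Taking $t=m$ and $y=\sigma G\Lambda_m^{1/2}x$ gives
$$\|Wx\|^2\le\|x\|^2-\tfrac34\|x\|_m^2, \tag{9}$$
which implies (a).

For (b), let $x=Ju$ and
$$r_l:=\langle q_l,w\rangle-(1-\eta)\langle p_l,x\rangle=\langle q_l,e\rangle+\sigma\sqrt\eta\,\langle q_l,G\Lambda_m^{1/2}x\rangle.$$
The Cauchy–Schwarz inequality gives $\sum_l|r_l|\le\sqrt m\|e\|+3\sigma\|x\|_m$. Moreover,
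$$|\langle q_1,w\rangle|\ge(1-\eta)|\langle\iota,u\rangle|-|r_1|,\qquad |\langle q_{l+1},w\rangle|\ge(1-\eta)|\langle q_l,w\rangle|-\gamma-|r_{l+1}|.$$
Iterate these inequalities, using $(1-\eta)^m\ge1/4$. The conclusion follows because (9) implies $\frac34\|x\|_m^2\le\|u\|^2-\|w\|^2+2\|w\|\|e\|$. ∎

The next result, proved in section 4, says that the second half of the chain cannot be found with few solves.

THEOREM 2.3. *Assume (4), and draw $U$ from (7) conditioned on $\mathcal E$. Suppose that a randomized method makes at most*
$$c_1\,m\,\frac{\ln(1/\sigma)}{\ln n}$$
*solves with $U$ and outputs $\hat w\in\mathbb E$. Then, with probability at least $9/10$,*
$$|\langle q_l,\hat w\rangle|\le\sigma^2\|\hat w\|/\sqrt n\qquad\forall\, l>m/2. \tag{10}$$

## 3. The lower bounds

In this section we apply Theorem 2.3 with two choices of parameters. Throughout, $U$ is conditioned on $\mathcal E$.

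### 3.1. Semidefinite complementarity

We consider instances of (2) with $H(\mathbf I)=\mathbf I$. The pair $(\mathbf I,\mathbf I)$ is then a known point of the central path, with gap $2n$.

THEOREM 3.1. *For every sufficiently large $n$, there is a distribution on affine, strongly monotone maps $H:\mathbb E\to\mathbb E$ with $H(\mathbf I)=\mathbf I$ that has the following property. Any black-box method with at most $c\sqrt n/\ln^2n$ calls has probability at most $1/10$ of returning a pair such that*
$$X\succeq0,\qquad S\succeq0,\qquad \|S-H(X)\|\le\tfrac1{10},\qquad \langle X,S\rangle\le n. \tag{11}$$

*Proof.* Take $\sigma=\sigma_0$ and $m=\lfloor\sigma^5\sqrt n/\ln n\rfloor$, and define
$$H(X)=\mathbf I+(I-U)(I+U)^{-1}(X-\mathbf I).$$
This map is strongly monotone because $\|U\|<1$. In the variables $u=X+S-2\mathbf I$ and $w=X-S$,
$$w-Uu=-(I+U)(S-H(X)). \tag{12}$$
The equation $MX+S=b$ becomes $u=Cw+b'$, where $b'$ is known and $C=(I+M)^{-1}(I-M)$ is a contraction. Prescribing $X$ corresponds to $C=-I$. Hence every black-box call can be answered by one solve with $U$.

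By Theorem 2.3, it suffices to show that (11) is incompatible with (10) for $\hat w=X-S$. Assume (11) and let $a=\operatorname{tr}(X+S)$. By monotonicity,
$$3n-a\ge\langle X-\mathbf I,S-\mathbf I\rangle\ge-\tfrac1{10}\|X-\mathbf I\|\ge-\tfrac1{10}(a+\sqrt{2n}).$$
Thus $0\le a\le3.5n$, and consequently
$$\|w\|\le3.5n,\qquad\|u\|\le7n,\qquad |\langle\iota,u\rangle|=\frac{4n-a}{\sqrt{2n}}\ge\frac{\sqrt n}3.$$
Also, $\|u\|^2-\|w\|^2=4\langle X-\mathbf I,S-\mathbf I\rangle\le12n$, and (12) gives $\|w-U_0u\|\le1$.

By (5) and (6), Lemma 2.2(b) applies with $\gamma=3$. It yields
$$|\langle q_m,w\rangle|\ge\frac{\sqrt n}{12}-3m-\sqrt m-4\sigma\sqrt{19n}\ge\frac{\sqrt n}{20}.$$
On the other hand, (10) would give $|\langle q_m,w\rangle|\le3.5\sigma^2\sqrt n$, a contradiction. ∎

Starting from $(\mathbf I,\mathbf I)$, the path-following method of [8] attains (11) with $O(\sqrt n)$ calls. Hence no choice of barrier, scaling, neighborhood, corrector, or random perturbation can lower the exponent $1/2$ within this model.

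### 3.2. Smooth monotone inclusions

We now turn to the problem class of [9].

THEOREM 3.2. *Let $L,R,\rho>0$, with $LR^2/\rho$ sufficiently large. On a space of dimension polynomial in $LR^2/\rho$, there exist an explicit monotone map $F$ with $L$-Lipschitz derivative and a distribution on affine, strongly monotone maps $H$ with the following properties.*

(a) *The map $T=F+H$ has a unique zero, whose norm is at most $R$.*

(b) *Any black-box method with at most $c(LR^2/\rho)^{2/5}$ calls has probability at most $1/10$ of returning a point $z$ for which some $(v,\varepsilon)$ satisfies*
$$v\in T^\varepsilon(z),\qquad\|v\|\le\rho,\qquad\varepsilon\le\rho R. \tag{13}$$

*In particular, the same bound holds for the criterion $\|T(z)\|\le\rho$.*

*Proof.* The substitution $T(z)\mapsto aT(a'z)$, with $a,a'>0$, allows $L$ and $R$ to be prescribed while preserving $LR^2/\rho$ and the form of (13). Increasing $\rho$ only weakens (13). It therefore suffices to treat
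$$L=200m,\qquad R=3\sqrt m,\qquad\rho=10^{-5}/\sqrt m$$
for large integers $m$, and to prove a lower bound proportional to $m$. Choose $n=m^5$ and $\sigma=n^{-1/20}$. Then (4) holds, and Theorem 2.3 applies to $c_1m/20$ solves.

*The instance.* Let $\delta=1/(100m)$ and $\varphi(y)=(y^2+\delta^2\mathbf I)^{1/2}-\delta\mathbf I$. For $z=(y,u)\in\mathbb E\times\mathbb E$, set
$$F(z)=(y,\ u-2\varphi(y)),\qquad H(z)=(y-2Uu,\ u+2\iota).$$
A 1-Lipschitz scalar function induces a 1-Lipschitz matrix function in the Frobenius norm. Thus $\varphi$ is nonexpansive, and $F$ is monotone. The map $H$ is strongly monotone with modulus $1-\|U\|\ge1/(4m)$.

The scalar second derivative $\delta^2(t^2+\delta^2)^{-3/2}$ is a mixture of Gaussians. It is therefore the Fourier transform of a positive measure $\nu$ of mass $1/\delta$, and
$$\varphi(y)=\int\lambda^{-2}(\mathbf I-\cos\lambda y)\,d\nu(\lambda).$$
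By Duhamel's formula, the second derivative of $y\mapsto e^{i\lambda y}$ has norm at most $\lambda^2$. Hence $F'$ is Lipschitz with constant $2/\delta=L$.

With $w=Uu$, the equation $Mz+H(z)=b$ reads $(M+I)z=b+(2w,-2\iota)$. It determines $z$ as a known affine function of $w$, and in particular gives $u=Cw+b'$. The linear part of this function satisfies $\|y\|^2+\|u\|^2\le2\langle w,y\rangle$, so $C$ is a contraction. An evaluation of $H$ corresponds to $C=0$. Thus each call again costs one solve with $U$.

*The solution.* The unique zero $z^*=(y^*,u^*)$ satisfies $y^*=Uu^*$ and $u^*=\varphi(y^*)-\iota$. Since $\varphi(y^*)\succeq0$ and $\|\varphi(y^*)\|\le\|y^*\|$,
$$\frac{\|u^*\|^2}{4m}\le\|u^*\|^2-\|y^*\|^2\le1-2\langle\iota,\varphi(y^*)\rangle\le1.$$
It follows that $\|y^*\|\le\|u^*\|\le2\sqrt m$, which proves (a). It also follows that $\langle\iota,\varphi(y^*)\rangle\le1/2$ and $|\langle\iota,u^*\rangle|\ge1/2$.

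Use $\varphi(y^*)\succeq|y^*|-\delta\mathbf I$, and apply (5) to the positive and negative parts of $y^*$. Together with (6), this verifies the hypothesis of Lemma 2.2(b) for $(u^*,y^*)$, with $\gamma=\sqrt2\delta+n^{-1/2}$. Hence
$$|\langle q_l,y^*\rangle|\ge\tfrac18-\tfrac{\sqrt2}{100}-O(\sigma)\ge\tfrac1{10}\qquad\forall l. \tag{14}$$

*The output.* Suppose that $z=(y,u)$ satisfies (13). Put $r=\|z-z^*\|$ and $\tilde z=(z+z^*)/2$. Strong monotonicity and the definition of $T^\varepsilon$ give
$$\frac{r^2}{16m}\le\langle T(\tilde z),\tilde z-z^*\rangle=\langle T(\tilde z),z-\tilde z\rangle\le\frac{\rho r}2+\rho R.$$
Therefore $r\le\sqrt m/20$ and $\|y\|\le3\sqrt m$. If (10) held for $\hat w=y$, we would have $|\langle q_l,y\rangle|\le1/100$ for all $l>m/2$. By (14), this would give $r\ge0.09\sqrt{m/2}>\sqrt m/20$. Statement (b) now follows from Theorem 2.3. ∎

The upper bound of [7] is valid in this model. So $2/5$ is the optimal exponent for the number of Newton black-box calls, for both the pointwise and the ergodic criterion, even when $F$ is available at no cost.

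## 4. Proof of Theorem 2.3

This section has three subsections. The first records a concentration result. The second analyzes methods that only multiply vectors by $W$. The third reduces exact solves to such products.

### 4.1. Preliminary results

For a matrix $\Theta$ of order $d$, let $\mu_\Theta$ be the probability measure on pairs $(g,h)$ of unit vectors in $\mathbb R^d$ whose density, relative to the uniform measure, is proportional to $\exp(g^T\Theta h)$. The following lemma is proved in the appendix.

LEMMA 4.1. *Let $d\ge8$ and $\|\Theta\|\le\alpha d$, where $\alpha\le1/4$. Write $q=q(g,h)$, and let $V$ be a symmetric matrix of order $2d$ with Frobenius norm at most one. For $\ell\ge2$, each of the following holds with $\mu_\Theta$-probability at least $1-e^{-\ell}$:*

(a) $\big|\langle V,|q|\rangle-\operatorname{tr}V/(\sqrt2d)\big|\le c_2(\ell/d+\alpha^2/\sqrt d)$;

(b) $|\langle V,q\rangle|\le c_2(\ell/d+\alpha/\sqrt d)$.

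*Moreover, for every contraction $C$ on the symmetric matrices and every $r>0$,*

(c) $\mu_\Theta\big(|\langle|q|,Cq\rangle|>r\big)\le2\exp(\alpha d-c_3r^2d)$.

The square $\alpha^2$ in (a) is essential. Weak information about $q$ gives much weaker information about the direction of $|q|$, and this prevents information from building up along the chain.

From now on,
$$d=n-m+1\ge n/2,\qquad\alpha=60\sigma^3,\qquad\ell=\frac{\sigma^4\sqrt n}{8c_2}.$$
By (4), we have $\ell\ge m\ln n/(8c_2\sigma)$.

Given $\theta_{-i}=(\theta_l)_{l\ne i}$, the pair $\theta_i$ is uniform on a product $\mathbb S_i$ of two unit spheres. They lie in the $d$-dimensional orthogonal complements of $(g_l)_{l\ne i}$ and $(h_l)_{l\ne i}$. We apply Lemma 4.1 on $\mathbb S_i$, compressing matrices to the sum of these complements.

### 4.2. Methods based on matrix-vector products

A *probing scheme* chooses $x_t\in J(\mathbb E)$ at each step $t<m$. It then receives both $y_t=Wx_t$ and $\theta_t$. The probe $x_t$ is a measurable function of the information received earlier.

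We may assume that the probes are orthonormal, by Gram–Schmidt, replacing any redundant probe with a new one. We may also assume that the scheme is deterministic, by conditioning on its seed.

Let $\mathcal G_t$ be the event that
$$|\langle x,p_j\rangle|\le\frac{\sigma^4}{\sqrt n}\|x\|_t\qquad\forall j>t,\quad\forall x\in\operatorname{span}\{x_1,\dots,x_t\}. \tag{15}$$
The event $\mathcal G_0$ always holds.

LEMMA 4.2. *Let $0\le t<i\le m$. Let $\mathcal B\subseteq\mathbb S_i$ depend measurably on $(y_1,\dots,y_t)$ and $\theta_{-i}$. Assume that $\mu_\Theta(\mathcal B)\le5^me^{-\ell}$ whenever $\|\Theta\|\le\alpha d$. Then*
$$\Pr\big(\|G\|\le3,\ \mathcal G_t,\ \theta_i\in\mathcal B\big)\le n^{-10}.$$

*Proof.* For $t=0$, take $\Theta=0$. Assume that $t\ge1$, fix $\theta_{-i}$, and write $Y=[y_1,\dots,y_t]$. The probes are now functions of $Y$ alone.

*Step 1: the likelihood.* Denote the matrix normal density by
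$$f(Y;Z,\Sigma,\Omega)=\frac{\exp\big(-\frac12\operatorname{tr}[\Omega^{-1}(Y-Z)^T\Sigma^{-1}(Y-Z)]\big)}{(2\pi)^{Dt/2}(\det\Sigma)^{t/2}(\det\Omega)^{D/2}}.$$
Let $\Sigma\succ0$ be fixed. Suppose that the $k$th column of $Z$ and the leading $k\times k$ block of $\Omega$ depend only on $y_1,\dots,y_{k-1}$, for each $k$. Where $\Omega\succ0$, the function $f$ is then a product of successive conditional Gaussian densities. Integrating in reverse order gives
$$\int_{\{\Omega\succ0\}}f(Y;Z,\Sigma,\Omega)\,dY\le1. \tag{16}$$

Let $a_l=(\langle x_k,p_l\rangle)_{k\le t}\in\mathbb R^t$. By (7) and the same factorization, the density of $Y$ given $\theta$ is $f(Y;Z,\Sigma_m,\Omega)$, where
$$Z=(1-\eta)\sum_lq_la_l^T,\qquad\Omega=\frac{\sigma^2}D\Big(I-(1-\eta)\sum_la_la_l^T\Big)\succeq\frac{\sigma^2\eta}DI.$$
On $\mathcal G_t$, every $x$ in the span of the probes satisfies $\|x\|_m^2\ge(1-m\sigma^8/n)\|x\|_t^2\ge\|x\|_t^2/2$. Taking the supremum over nonzero $x$ in that span, we obtain
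$$a_i^T\Omega^{-1}a_i=\frac D{\sigma^2}\sup_x\frac{\langle x,p_i\rangle^2}{\|x\|_m^2}\le6\sigma^6n. \tag{17}$$

*Step 2: domination.* The likelihood depends on $\theta_i$ in three ways: through $a_{i+1}$, through $\Sigma_m$, and through the term $q_ia_i^T$. We remove the first two.

If $i<m$, round $a_{i+1}$ to a point $\bar a$ of a grid of mesh $n^{-c_4}$ in $[-1,1]^t$. Let $\bar Z,\bar\Omega$ be the resulting matrices. If $i=m$, no rounding is needed.

When $\|G\|\le3$, we have $\|Y\|\le1$. Also, $D$, $1/\sigma$, and $1/\eta$ are polynomially bounded in $n$. Hence $\ln f$ and $a_i^T\Omega^{-1}a_i$ are $n^{O(1)}$-Lipschitz in $a_{i+1}$ within distance $\eta/8$ of its true value. For a large enough $c_4$, rounding therefore changes $f$ by at most a factor of two. On $\mathcal G_t$, by (17), it also leaves $Y$ in the set
$$\mathcal Y_{\bar a}=\{Y:\ \bar\Omega\succ0,\ a_i^T\bar\Omega^{-1}a_i\le s\},\qquad s:=9\sigma^6n.$$
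For a fixed grid point $\bar a$, this set does not depend on $\theta_i$.

Next replace $\Sigma_m$ by $\bar\Sigma=\Sigma_m+(1-\eta)q_iq_i^T$, which does not depend on $\theta_i$ either. Since $\bar\Sigma\succeq\Sigma_m$ and $\det\Sigma_m=\eta\det\bar\Sigma$, this costs at most a factor $\eta^{-t/2}$.

Let $\nu_{\bar a}$ be the measure $f(Y;\bar Z,\bar\Sigma,\bar\Omega)\,dY\,d\mu_0(\theta_i)$ on $\mathcal Y_{\bar a}\times\mathbb S_i$. By (16), its mass is at most one. Summing over the grid, we see that the probability to be estimated is at most
$$n^{O(m)}\max_{\bar a}\nu_{\bar a}(\theta_i\in\mathcal B). \tag{18}$$

*Step 3: the conditional law.* Fix $\bar a$. Every $v=q(g,h)$ with $(g,h)\in\mathbb S_i$ is a unit vector orthogonal to all $q_l$ with $l\ne i$. In particular, $\bar\Sigma v=v$. Expanding the exponent of $f$ shows that, under $\nu_{\bar a}$, the conditional law of $\theta_i$ given $Y$ is $\mu_\Theta$, where
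$$g^T\Theta h=(1-\eta)\langle q(g,h),Y\bar\Omega^{-1}a_i\rangle.$$

To bound $\Theta$, fix such a $v$ and apply (16) with mean $\bar Z+\lambda va_i^T$. This gives
$$\int\exp\big(\lambda\langle v,(Y-\bar Z)\bar\Omega^{-1}a_i\rangle-\lambda^2s/2\big)\,d\nu_{\bar a}\le1.$$
On $\mathcal Y_{\bar a}$ we also have $|\langle v,\bar Z\bar\Omega^{-1}a_i\rangle|\le s$. Choosing $\lambda=4\sqrt{n/s}$ yields
$$\nu_{\bar a}\big(g^T\Theta h>s+4\sqrt{sn}\big)\le e^{-8n}.$$
Take a $1/4$-net of size at most $9^n$ in each sphere. The norm of $\Theta$ is at most twice the maximum of $g^T\Theta h$ over these nets. Thus, outside a set of measure $81^ne^{-8n}\le e^{-n}$,
$$\|\Theta\|\le2s+8\sqrt{sn}\le30\sigma^3n\le\alpha d.$$
Consequently, (18) is at most $n^{O(m)}(5^me^{-\ell}+e^{-n})$. This is at most $n^{-10}$ when $\sigma_0$ is small enough. ∎

PROPOSITION 4.3. *Let $t<m$. Let $w\in\mathbb E$ and a contraction $\widehat C:\mathbb E\to\mathbb E'$ be determined by the first $t$ steps of a probing scheme. Each of the following holds with probability at least $1-n^{-5}$:*

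(a) *$|\langle q_l,w\rangle|\le\sigma^2\|w\|/\sqrt n$ for all $l>t$;*

(b) *the matrix $(\langle p_j,\widehat Cq_l\rangle)_{t<j,l\le m}$ has operator norm at most $\sigma$.*

*Proof.* We first show that $\mathcal G_k$ is likely to be followed by $\mathcal G_{k+1}$, for $k<t$. Fix $i$ with $k<i<m$. The probes $x_1,\dots,x_{k+1}$ and the norm $\|\cdot\|_{k+1}$ are determined after $k$ steps. In their span, choose a $1/2$-net of the unit sphere of that norm, with at most $5^m$ points.

For a net point $x$, let $V$ be the compression of its $\mathbb E$-component associated with $\mathbb S_i$. This compression annihilates $p_1,\dots,p_{k+1}$, so $\|V\|\le\|x\|_{k+1}=1$. The $\mathbb E$-component of $x$ is traceless and $\|x\|\le\sqrt m$. Therefore
$$|\operatorname{tr}V|=\sqrt2\,\Big|\sum_{l\ne i}\langle x,(|q_l|,0)\rangle\Big|\le\sqrt2\,m.$$
By Lemma 4.1(a), outside a set of $\mu_\Theta$-measure $e^{-\ell}$,
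$$|\langle x,p_{i+1}\rangle|=|\langle V,|q_i|\rangle|\le\frac md+c_2\Big(\frac\ell d+\frac{\alpha^2}{\sqrt d}\Big)\le\frac{\sigma^4}{2\sqrt n}.$$
If this holds at all net points, then (15) holds at time $k+1$ for $j=i+1$. Applying Lemma 4.2 and summing over $k$ and $i$, we obtain
$$\Pr(\|G\|\le3,\ \mathcal G_t)\ge1-(m^2+1)n^{-10}. \tag{19}$$

Now fix $l>t$. Suppose that $V\in\mathbb E$ has norm at most one and depends only on $(y_1,\dots,y_t)$ and $\theta_{-l}$. Lemmas 4.1(b) and 4.2 show that, within the event in (19),
$$|\langle V,q_l\rangle|\le\sigma^2/\sqrt n \tag{20}$$
fails with probability at most $n^{-10}$. Taking $V=w/\|w\|$ when $w\neq0$ proves (a).

For $j\ne l+1$, inequality (20) applies to $V=\widehat C^Tp_j$. These entries together contribute at most $m\sigma^2/\sqrt n\le\sigma/2$ to the norm in (b).

For $j=l+1$, use Lemma 4.1(c) with $r=\sigma/2$. Its right-hand side is at most $e^{-\ell}$, since $\alpha=O(\sigma^3)$. By Lemma 4.2, within the event in (19), each such entry exceeds $\sigma/2$ in absolute value with probability at most $n^{-10}$. These entries lie on a single subdiagonal, so they also contribute at most $\sigma/2$. A union bound proves (b). ∎

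### 4.3. Simulation of exact solves

We first show that the known part of the chain is a good preconditioner. Given a contraction $C$ on $\mathbb E$ and $t<m$, define
$$R_0=(I-CK_tJ)^{-1},\qquad\widehat C=\Lambda_t^{1/2}JR_0C\Sigma_t^{1/2}. \tag{21}$$

LEMMA 4.4. *The map $\widehat C$ is a contraction. Suppose that it satisfies the conclusion of Proposition 4.3(b), that $\|G\|\le3$, and that $\|\bar U-U_0\|\le\sigma\eta$. Then $\Phi=R_0C(\bar U-K_tJ)$ satisfies*
$$\Big\|(I-C\bar U)^{-1}-\sum_{j=0}^{2k-1}\Phi^jR_0\Big\|\le4m^2(10\sigma)^k\qquad\forall k\ge1.$$

*Proof.* If $u=R_0C\Sigma_t^{1/2}y$, then $u=C(K_tJu+\Sigma_t^{1/2}y)$. By (8), $\|u\|^2\le\|u\|^2-\|Ju\|_t^2+\|y\|^2$. This says that $\|\widehat Cy\|\le\|y\|$.

Write $\bar U-K_tJ=\Sigma_t^{1/2}V\Lambda_t^{1/2}J$, where $V=K_m-K_t+V_1$ and
$$V_1=\Sigma_t^{-1/2}\big[\sigma\Sigma_m^{1/2}G\Lambda_m^{1/2}+(\bar U-U_0)J^T\big]\Lambda_t^{-1/2}.$$
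Since $\eta I\preceq\Sigma_m\preceq\Sigma_t$ and $\eta I\preceq\Lambda_m\preceq\Lambda_t$, we have $\|V_1\|\le4\sigma$. The assumption on $\widehat C$ then gives
$$\|V\widehat CV\|\le\sigma+8\sigma+16\sigma^2\le10\sigma.$$
Now $\Phi^{2k}=R_0C\Sigma_t^{1/2}V(\widehat CV)^{2k-1}\Lambda_t^{1/2}J$ and $\|R_0\|\le m$. Hence $\|\Phi^{2k}\|\le m(10\sigma)^k$. The difference in the statement equals $\Phi^{2k}(I-C\bar U)^{-1}$, and $\|\bar U\|\le1-\eta/4$. ∎

An accurate approximation is not yet sufficient, because a method may inspect arbitrarily small digits of an exact answer. The perturbation $\tau\Gamma$ in (7) deals with this difficulty.

Call a query $(C,b)$ *normalized* if $\|b\|=1$ and $b\perp u-Cw$ for every earlier answer $(u,w)$. By linearity, the answer for any right-hand side in the span of these vectors is already known. We may thus assume that all queries are normalized.

Let $\mathcal U$ be the span of the first components of the earlier answers, and let $\Pi$ be the orthogonal projection onto $\mathcal U^\perp$. Let $\bar U$ be the linear map that agrees with those answers on $\mathcal U$ and with $U_0$ on $\mathcal U^\perp$. The following oracle does not use $\Gamma$.

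**Gaussian oracle:**

(1) Given a normalized query $(C,b)$, set $\bar R=(I-C\bar U)^{-1}$ and $r=\|\Pi\bar Rb\|$.

(2) Draw a standard Gaussian $\xi\in\mathbb E$ and return
$$w=\bar U\bar Rb+\tau r(I+\bar U\bar RC)\xi,\qquad u=Cw+b. \tag{22}$$

(3) If $u\in\mathcal U$, declare failure. Otherwise update $\mathcal U$ and $\bar U$, and declare failure if $\|\bar U-U_0\|>\sigma\eta$.

**end**

Before any failure, $\|\bar R\|\le4m$. Normalization gives $1=\langle b,(I-C\bar U)\Pi\bar Rb\rangle\le2r$. Thus
$$1/2\le r\le4m. \tag{23}$$
In the rest of this section, the exponents in $n^{O(1)}$ do not depend on $c_0$.

LEMMA 4.5. *Fix $\theta$ and $G$ with $\|G\|\le3$. Consider a deterministic method that makes at most $m$ normalized queries. Its runs with exact solves with $U$ and with the Gaussian oracle can be coupled so that, with probability at least $1-1/n$, they agree and no failure occurs.*

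*Proof.* We consider one step. Suppose that, given the earlier answers, $U=\bar U+\tau\Gamma\Pi$, where $\Gamma:\mathcal U^\perp\to\mathbb E$ is standard Gaussian. This holds initially. We show that a small change in total variation produces the answer (22) and restores this property.

Define
$$x=\Pi\bar Rb/r,\qquad\xi=\Gamma x,\qquad v=x+\tau\Pi\bar RC\xi.$$
Then $x$ is a unit vector, $\xi$ is standard Gaussian, and $v\ne0$ almost surely.

Choose a linear map $\Xi(v)$ on $\mathcal U^\perp$ that sends $v$ to $x$ and maps $v^\perp$ isometrically onto $x^\perp$. For $\|v-x\|\le1/2$, take the plane rotation from $v/\|v\|$ to $x$, followed by a rescaling along $x$. In this range $\Xi$ has a bounded derivative, and $\Xi(x)=I$. Set $\Psi(\Gamma)=\Gamma\,\Xi(v)$.

The Frobenius ball of radius $2D$ contains $\Gamma$ except with probability $e^{-D}$. On this ball, $\Psi-\mathrm{id}$ and its derivative have norms at most $\tau n^{O(1)}$. Hence $\Psi$ is injective there, and both its Jacobian determinant and the ratio of the Gaussian densities at $\Psi(\Gamma)$ and $\Gamma$ are within $\tau n^{O(1)}$ of one. By a change of variables, the laws of $\Psi(\Gamma)$ and $\Gamma$ differ in total variation by at most $\tau n^{O(1)}+e^{-D}$.

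Now replace $U$ by $\bar U+\tau\Psi(\Gamma)\Pi$, which has norm less than one when $\Gamma$ lies in that ball. The vector $u=\bar Rb+\tau r\bar RC\xi$ satisfies $\Pi u=rv$, and $\Psi(\Gamma)v=\xi$. Therefore
$$Uu=\bar Uu+\tau r\xi,\qquad u-CUu=b.$$
Thus the exact answer is (22).

Given $\xi$, the restriction of $\Gamma$ to $x^\perp$ is standard Gaussian. So is the restriction of $\Psi(\Gamma)$ to $v^\perp$. The answer determines $\xi$, and hence the assumed property of $U$ holds for the next step.

Finally, $\bar U$ changes by $\tau\xi v^T/\|v\|^2$, which has norm at most $4\tau D$ on the same ball. For large $c_0$, these changes cannot cause failure within $m$ steps. Summing the errors over the steps proves the lemma. ∎

*Proof of Theorem 2.3.* We may fix the seed of the method and normalize its queries. We first work without conditioning on $\mathcal E$, answering arbitrarily if a system (3) is singular.

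Choose an integer $k=O(\ln n/\ln(1/\sigma))$ such that $4m^2(10\sigma)^k\le\tau^2$. Choose $c_1$ so that the number $N$ of solves satisfies $4kN\le m/2$.

We construct a randomized probing scheme that runs the method. Suppose that a query $(C,b)$ arrives after $t$ probes. The scheme knows $K_t$, and hence the maps in (21). It computes $r$ and (22) as the Gaussian oracle does, but with $\bar R$ replaced by
$$\widetilde R=\sum_{j=0}^{2k-1}\Phi^jR_0.$$
A product with $\bar U$ costs one probe, because $\bar U$ is known on $\mathcal U$ and equals $WJ$ on $\mathcal U^\perp$. Computing $\bar U\widetilde Rb$ and $\bar U\widetilde RC\xi$ therefore takes $4k$ probes. If an answer has $u\in\mathcal U$, the scheme outputs zero.

By Proposition 4.3(b), the hypothesis on $\widehat C$ in Lemma 4.4 holds at every query, except with probability $mn^{-5}$. Whenever the hypotheses of that lemma hold, $\|\widetilde R-\bar R\|\le\tau^2$.

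Given $\theta$, $G$, and the same earlier answers, both the scheme and the Gaussian oracle return a Gaussian vector $w$. Their means, and their coefficients of $\xi$, then differ by at most $\tau^2n^{O(1)}$. For the oracle, this coefficient is $\tau r(I-\bar UC)^{-1}$. By (23), its least singular value is at least $\tau/4$. The Gaussian relative entropy formula and Pinsker's inequality now bound the total variation distance between the two answers by $\tau n^{O(1)}$.

Couple the answers successively and apply Lemma 4.5. For large $c_0$, the output of the actual method equals that of the probing scheme, with the same $\theta$ and $G$, except with probability $O(1/n)$.

The scheme uses at most $m/2$ probes. Hence Proposition 4.3(a) gives (10) with probability $1-O(1/n)$. Since $\Pr(\mathcal E)\ge1-n^{-10}$, the probability of (10) conditioned on $\mathcal E$ is at least $9/10$. ∎

## 5. Final remarks

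We close with three comments on scope. First, the bounds count oracle calls in a real-number model. They do not bound the running time of algorithms that read the entries of $H$.

Second, the black-box does not supply products with the adjoint of the linear part of $H$. Our construction depends on this, since the hidden directions essentially span the leading singular subspaces of $U$. The linear parts of our instances are also neither symmetric nor skew-symmetric. Thus Theorem 3.1 makes no claim about the special cases of linear or convex quadratic semidefinite programming, or about the nonnegative orthant.

Third, Theorem 3.1 applies to every relative gap tolerance $\epsilon\le1/2$, but its bound does not grow as $\epsilon$ decreases. We have not determined whether the loss $\ln^2n$ can be removed, or whether randomized methods must also pay the factor $\ln(1/\epsilon)$ of the upper bound.

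## Appendix

We use the following published facts. Consider a probability density proportional to $e^{-\psi}$ on a compact connected Riemannian manifold without boundary, and assume that $\mathrm{Ric}+\nabla^2\psi\succeq\kappa I$ with $\kappa>0$. By the Bakry–Émery criterion [3], the measure satisfies a logarithmic Sobolev inequality with constant $O(1/\kappa)$. Consequently, a 1-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-\kappa r^2/2}$. By [1], every Lipschitz function $f$ also satisfies
$$\|f-\mathrm Ef\|_{L^\ell}\le O(\sqrt{\ell/\kappa})\,\big\|\,\|\nabla f\|\,\big\|_{L^\ell}\qquad(\ell\ge2). \tag{24}$$

*Proof of Lemma 4.1.* We first compute means. For a uniformly distributed unit vector $g$, we have $\mathrm Ee^{\langle v,g\rangle}=\chi(\|v\|^2)$, where
$$\chi(x)=\sum_{k\ge0}\frac{x^k}{2^kk!\,d(d+2)\cdots(d+2k-2)}.$$
Comparing coefficients gives $0\le2\chi'\le\chi/d$ and $0\le4\chi''\le\chi/d^2$ for $x\ge0$. Differentiating at $v=\Theta h$ shows that, under $\mu_\Theta$,
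$$\mathrm E[g\mid h]=a(h)\Theta h,\qquad \mathrm E[gg^T\mid h]=a(h)I+b(h)\Theta hh^T\Theta^T,$$
with $0\le a\le1/d$ and $0\le b\le1/d^2$. The same holds with $g$ and $h$ exchanged and $\Theta$ transposed.

Let $\lambda$ be the larger of the operator norms of $\mathrm Egg^T$ and $\mathrm Ehh^T$. Then $\lambda\le1/d+\alpha^2\lambda$, so $\lambda\le2/d$. Thus $\mathrm Egg^T$ is a multiple of $I$ plus a matrix of operator norm at most $2\alpha^2/d$. Since its trace is one,
$$\|\mathrm Egg^T-I/d\|_F\le2\alpha^2/\sqrt d,$$
and likewise for $h$. Also, $\mathrm Egh^T=\Theta\,\mathrm E[a(h)hh^T]$ has Frobenius norm at most $2\alpha/\sqrt d$. These estimates bound the means in (a) and (b).

The product of the two spheres has Ricci curvature $d-2$, and the Hessian of $g^T\Theta h$ has norm at most $2\|\Theta\|$. Hence (24) holds with $\kappa=d/4$.

Write $z=(g,h)$. Both $\langle V,|q|\rangle$ and $\langle V,q\rangle$ have the form $f=z^TAz$, with $A$ symmetric and $\|A\|_F\le1$. The function $\|Az\|$ is 1-Lipschitz, and $\mathrm E\|Az\|^2\le4/d$. By (24), its $L^\ell$ norm is $O(\sqrt{\ell/d})$. Since $\|\nabla f\|\le2\|Az\|$, a second application of (24) gives $\|f-\mathrm Ef\|_{L^\ell}=O(\ell/d)$. Markov's inequality proves (a) and (b).

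For (c), the function $\langle|q|,Cq\rangle$ is $O(1)$-Lipschitz and odd in $g$. Under $\mu_0$, its absolute value therefore exceeds $r$ with probability at most $2e^{-c_3r^2d}$. By Jensen's inequality, the density of $\mu_\Theta$ relative to $\mu_0$ is at most $e^{\|\Theta\|}\le e^{\alpha d}$. ∎
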